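# A short proof of the oracle property of rank-based shrinkage estimation in semiparametric additive models

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Yang and Lu (2019) combined the Wilcoxon rank loss, splines and two SCAD penalties to separate the zero, linear and nonlinear components of an additive model. We give a short, self-contained proof of their identification theorem. The setting is theirs: a fixed number of covariates with a density bounded above and below, smoothness of order $r>1/2$, a number of knots of order $n^{1/(2r+1)}$, and tuning parameters that tend to zero more slowly than $n^{-r/(2r+1)}$. The error density need only have bounded variation. The proof uses no expansion of the rank score, and it applies to every global minimizer. Its main point is that a convex loss which varies little on a ball has a small Lipschitz constant on a smaller ball, so the penalty forces exact identification. Under their further conditions on the projection of the linear covariates, we also prove asymptotic normality of the slopes for every $r>1/2$, with an explicit remainder.

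**Keywords** Semiparametric additive model · Model identification · Rank regression · Convexity · Oracle property

## 1 Introduction

Let a response $Y$ and a covariate $X=(X_1,\dots,X_p)^T$ follow the additive model

$$Y=u+\sum_{j=1}^p f_{0j}(X_j)+\varepsilon, \tag{1}$$

where $Ef_{0j}(X_j)=0$ and $\varepsilon$ is independent of $X$. When some components are linear and others vanish, (1) becomes a semiparametric additive model, whose slopes can be estimated at the rate $n^{-1/2}$ (Opsomer and Ruppert 1999). This structure is usually unknown. Lian (2012a, b) recovered it by penalization in least squares and quantile regression. Yang et al. (2019) did so with the rank loss of Jaeckel (1972), penalizing each component and its second derivative. Their main result, Theorem 2, says that the estimate attains the optimal rate and finds the zero and linear components. Their Theorem 3 adds asymptotic normality of the slopes.

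Their proof expands the rank score in a space of growing dimension. It rests on three lemmas whose proofs are referred to Feng et al. (2015): asymptotic linearity of the score, closeness of the estimate to the minimizer of a quadratic, and a bound on the score at the truth. It also needs eigenvalue bounds for the random spline design (Huang et al. 2004) and for the penalty matrices. Later work on linear rank regression also proceeds through the score. Oracle properties of two-stage estimates are obtained by bounding it at the oracle estimate (Wang et al. 2020; Feng et al. 2026), and Chen et al. (2026) bound its increments uniformly.

This paper shows that identification needs none of these steps. Let $\rho$ be slightly larger than the estimation rate. One application of the contraction inequality shows that the normalized loss varies by $O(\rho^2)$ on a ball of radius $2\rho$. By convexity, the loss is then $O(\rho)$-Lipschitz on the ball of radius $\rho$. The penalty grows with slope at least $\min(\lambda_1,\lambda_2)\gg\rho$ as one leaves the true submodel, so the minimizer cannot leave it. Asymptotic normality then requires an expansion in only one bounded direction for each slope.

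The ingredients are classical, and our contribution is their combination. Localization by convexity and contraction is used as in van de Geer (2008), and the passage from pairs to independent summands follows Hoeffding (1963) and Clémençon et al. (2008). The Lipschitz property of bounded convex functions is in Rockafellar (1970, Sect. 10). A penalty that is steeper than the loss is the principle behind exact penalization (Clarke 1983). The comparison of the estimate with its projection on the true submodel already appears in Yang et al. (2019). For normality we perturb along the least favourable direction, as in Huang (1999), and smooth the loss by Hoeffding's decomposition, as in Sherman (1993) and, in growing dimension, Fan et al. (2020).

Sect. 2 defines the estimates, Sect. 3 states the theorems, and Sect. 4 concludes. The Appendix contains all proofs.

## 2 Rank-based shrinkage estimates for additive models

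Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from (1), with $X_i=(X_{i1},\dots,X_{ip})^T\in[0,1]^p$ and $p$ fixed. Let $\mathcal S$ be the space of splines of fixed order $q$ on $[0,1]$ with $K_n$ equally spaced interior knots, and put $K=\dim\mathcal S-1=K_n+q-1$. The candidates are the vectors $f=(f_1,\dots,f_p)$ with $f_j\in\mathcal S$ and $\sum_i f_j(X_{ij})=0$. With residuals $e_i=Y_i-\sum_j f_j(X_{ij})$, the unpenalized estimate $\check f$ minimizes

$$L_n(f)=\frac1n\sum_{i<j}|e_i-e_j|, \tag{2}$$

and the penalized estimate $\hat f$ minimizes

$$L_n(f)+n\sum_{j=1}^p p_{\lambda_1}(\|f_j\|)+n\sum_{j=1}^p p_{\lambda_2}(\|f_j''\|). \tag{3}$$

Here $\|\cdot\|$ is the Lebesgue $L^2$ norm, and $p_\lambda$ is the SCAD penalty of Fan and Li (2001) with a fixed constant $a>2$. We use only that $p_\lambda$ is continuous and nondecreasing, and that

$$p_\lambda(t)=\lambda t\quad(0\le t\le\lambda),\qquad p_\lambda(t)=(a+1)\lambda^2/2\quad(t\ge a\lambda). \tag{4}$$

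All minimizers are global. If there are several, any measurable choice may be made.

## 3 Theoretical properties

### 3.1 Asymptotic properties

Order the covariates so that

- $f_{0j}$ is not affine for $j\le p_0$;
- $f_{0j}(x)=\beta_{0j}(x-EX_j)$ with $\beta_{0j}\ne0$ for $p_0<j\le s$;
- $f_{0j}=0$ for $j>s$.

Write $X^{(1)}=(X_1,\dots,X_{p_0})^T$, $X^{(2)}=(X_{p_0+1},\dots,X_s)^T$ and $\beta_0=(\beta_{0,p_0+1},\dots,\beta_{0s})^T$. Let $\mu(X^{(1)})$ be the coordinatewise $L^2$ projection of $X^{(2)}$ on the additive functions of $X^{(1)}$ with mean zero, and set

$$W=X^{(2)}-EX^{(2)}-\mu(X^{(1)}),\qquad \Sigma=E(WW^T).$$

Yang et al. (2019) leave the centring of $X^{(2)}$ implicit in the constraint $Ef_{0j}(X_j)=0$. We display it, since the rank loss ignores constants. The assumptions are as follows.

**(A1)** The density of $X$ lies between constants $c_1>0$ and $c_2<\infty$ on $[0,1]^p$.

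**(A2)** The functions $f_{0j}$, $j\le p_0$, and the univariate components of $\mu$ are Hölder of order $r>1/2$. That is, if $k$ is the largest integer below $r$, their $k$th derivatives are Hölder continuous with exponent $r-k$. Also $q\ge r+2$.

**(A3)** $\Sigma$ is positive definite.

**(A4)** The error has a density $h$ of bounded variation.

Yang et al. (2019) assume that $h$ is positive with finite Fisher information. This implies (A4), because $\int|h'|\le(\int h'^2/h)^{1/2}$. No moment of $\varepsilon$ is needed in Theorems 1–3, and the conditions on $\mu$ and $\Sigma$ are not used in Theorems 1 and 2. Let $H$ be the distribution function of $\varepsilon$ and let $\tau=\int h^2$.

**Theorem 1** *Assume* (A1)–(A4) *and $K_n\asymp n^{1/(2r+1)}$. Then $\check f$ exists with probability tending to one, and $\|\check f_j-f_{0j}\|^2=O_p(n^{-2r/(2r+1)})$ for every $j$.*

The next result is the main theorem.

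**Theorem 2** *Assume in addition that $\max(\lambda_1,\lambda_2)\to0$ and $n^{r/(2r+1)}\min(\lambda_1,\lambda_2)\to\infty$. Then $\hat f$ exists with probability tending to one, and*

(i) *$\|\hat f_j-f_{0j}\|^2=O_p(n^{-2r/(2r+1)})$ for every $j$.*

*Moreover, with probability tending to one, every minimizer of* (3) *has the following properties:*

(ii) *$\hat f_j$ is affine for $p_0<j\le s$;*

(iii) *$\hat f_j\equiv0$ for $j>s$;*

(iv) *$\hat f_j$ is nonzero for $j\le s$ and not affine for $j\le p_0$, and $\hat f$ minimizes $L_n$ among the candidates that satisfy* (ii) *and* (iii).

Let $\hat\beta$ be the vector of slopes of the components in (ii), and let $W_i$ be the value of $W$ at $X_i$.

**Theorem 3** *Under the assumptions of Theorem 2, if $s>p_0$, then*

$$\hat\beta-\beta_0=\frac{\Sigma^{-1}}{n\tau}\sum_{i=1}^nW_i\Big\{H(\varepsilon_i)-\frac12\Big\}+O_p\big(n^{-2r/(2r+1)}\log n\big). \tag{5}$$

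*Consequently $\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N\big(0,\Sigma^{-1}/(12\tau^2)\big)$.*

*Remark 1* Part (iv) and the expansion (5) go beyond the statements of Yang et al. (2019). Our proof also avoids two difficulties in theirs. First, their argument for (i) produces a local minimizer, whereas (3) is not convex. Second, their argument for (ii) takes all positive eigenvalues of the matrix $(\int B_k''B_l'')_{k,l}$ of the B-spline basis to be of order $1/K$, in order to bound $\|\hat f_j''\|$ from above. The diagonal entries of that matrix are of order $K^3$. We need only a lower bound for $\|\hat f_j''\|$.

### 3.2 Asymptotic relative efficiency

If $\sigma^2=\operatorname{Var}(\varepsilon)<\infty$, the benchmark is the limiting covariance $\sigma^2\Sigma^{-1}$ of the least squares estimate (Lian 2012a, Theorem 3). The efficiency statement of Yang et al. (2019) follows from Theorem 3 and the inequality of Hodges and Lehmann (1956).

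**Theorem 4** *Under the assumptions of Theorem 3, if $\sigma^2<\infty$, the efficiency of $\hat\beta$ relative to the covariance $\sigma^2\Sigma^{-1}$ is $12\sigma^2\tau^2\ge0.864$. Equality holds for the density $h_0(x)=\frac{3}{20\sqrt5}(5-x^2)_+$.*

## 4 Concluding remarks

The proof of Theorem 2 uses three properties of the loss: it is convex, it is Lipschitz in the residual differences, and its expectation is comparable to a squared norm near the truth. The pairwise structure helps only in Theorem 3, where it smooths the score. Our results concern exact minimizers, fixed $p$ and deterministic tuning parameters. They do not cover the output of a particular iterative algorithm or tuning by cross-validation.

## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. The norms $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$ refer to Lebesgue measure, and a bar denotes a sample mean. Put $\theta=n^{-r/(2r+1)}$, so that

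$$\sqrt{K/n}\asymp K^{-r}\asymp\theta,\qquad \sqrt K\,\theta\to0 .$$

The limit holds because $r>1/2$. Besides symmetrization, we quote three general facts.

- **Spline approximation** (de Boor 2001, Chap. XII). A function that is Hölder of order $r\le q$ is within $CK^{-r}$ of $\mathcal S$ in the supremum norm.
- **Contraction** (Ledoux and Talagrand 1991, Theorem 4.12). Let $\zeta_i$ be independent random signs, let $T\subset\mathbb R^N$ be bounded, and let $\phi_i$ be 1-Lipschitz with $\phi_i(0)=0$. Then $E\sup_{t\in T}|\sum\zeta_i\phi_i(t_i)|\le2E\sup_{t\in T}|\sum\zeta_it_i|$.
- **Martingale moments** (Rio 2009, Theorem 2.1; used only for Theorem 3). Martingale differences $d_i$ satisfy $\|\sum d_i\|_{L^\nu}^2\le(\nu-1)\sum\|d_i\|_{L^\nu}^2$ for $\nu>2$.

**The spaces.** Let $V$ be the $pK$-dimensional space of functions $g(x)=\sum_jg_j(x_j)$ with $g_j\in\mathcal S$ and $\int g_j=0$. The map $f_j=g_j-\bar g_j$ identifies $V$ with the set of candidates. Let $V_0\subset V$ be the true submodel, in which $g_j$ is affine for $p_0<j\le s$ and zero for $j>s$. Put

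$$m_j=f_{0j}-\int f_{0j},\qquad m(x)=\sum_jm_j(x_j),\qquad V^+=V+\mathbb Rm .$$

The components of any $v\in V^+$ are orthogonal. Each is obtained by integrating out the other variables, so its norms are at most those of $v$.

Choose $g_0\in V_0$ with $\|g_0-m\|_\infty\le C\theta$, and let $B(\rho)=\{g\in V:\|g-g_0\|\le\rho\}$. For $g\in V$,

$$\|g\|_\infty\le C\sqrt K\|g\|,\qquad \|g\|\le C\sqrt K\|g\|_1 . \tag{6}$$

The first bound follows from the equivalence of norms on polynomials of degree less than $q$, rescaled to each knot interval. The second follows from the first and $\|g\|^2\le\|g\|_\infty\|g\|_1$.

**The loss.** Let $Z=(X,\varepsilon)$, and let $Z'$ be an independent copy. Write $\delta v=v(X)-v(X')$ and $\delta\varepsilon=\varepsilon-\varepsilon'$. For a function of $(Z,Z')$, let $U_n$ denote its average over the pairs $(Z_i,Z_j)$ with $i\ne j$. Define the convex function

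$$D(g)=U_n\{|\delta\varepsilon-\delta(g-m)|-|\delta\varepsilon|\}.$$

Then $L_n(f)=\frac{n-1}{2}D(g)$ plus a term free of $g$. Hence $\check g$ minimizes $D$ and $\hat g$ minimizes $D+J$, where

$$J(g)=\frac{2n}{n-1}\sum_j\{p_{\lambda_1}(\|g_j-\bar g_j\|)+p_{\lambda_2}(\|g_j''\|)\}.$$

We have $ED(g)=EG(\delta(g-m))$, where $G(t)=E(|\delta\varepsilon-t|-|\delta\varepsilon|)$. The function $G$ is even and convex, with $G(0)=G'(0)=0$ and $G''(t)=2\int h(x)h(x+t)\,dx$. By (A4),

$$|G''(t)-2\tau|\le2\|h\|_\infty\int|h(x+t)-h(x)|\,dx\le C|t| .$$

Therefore

$$G(t)>0\ \ (t\ne0),\qquad G(t)\asymp t^2\ \text{ near }0,\qquad |G'(t)-2\tau t|\le Ct^2 . \tag{7}$$

Every $v\in V^+$ has $\int v=0$, so (A1) gives

$$E|\delta v|\ge c_1^2\|v\|_1,\qquad 2c_1^2\|v\|^2\le E(\delta v)^2\le2c_2^2\|v\|^2 . \tag{8}$$

**Lemma 1** *Let $\phi(z,z',t)$ be $M$-Lipschitz in $t$. For every $\rho>0$,*

$$E\sup_{v\in V^+,\ \|v\|\le\rho}\big|(U_n-E)\{\phi(Z,Z',\delta v)-\phi(Z,Z',0)\}\big|\le CM\rho\theta .$$

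*Proof* Let $N=\lfloor n/2\rfloor$. The average $U_n$ is the mean, over all permutations of the sample, of averages over $N$ disjoint pairs. By Jensen's inequality it suffices to treat one such average, whose terms are independent and identically distributed. Let $\delta_iv$ be the value of $\delta v$ on the $i$th pair, and let $(b_k)$ be an orthonormal basis of $V^+$. Symmetrization and contraction each cost a factor 2. By the Cauchy–Schwarz inequality and (8), the expectation is thus at most

$$\frac{4M}{N}E\sup_{\|v\|\le\rho}\Big|\sum_i\zeta_i\delta_iv\Big|\le\frac{4M\rho}{N}\Big\{\sum_kE\Big(\sum_i\zeta_i\delta_ib_k\Big)^2\Big\}^{1/2}\le4M\rho\Big\{\frac{2c_2^2(pK+1)}{N}\Big\}^{1/2}.\qquad\square$$

**Lemma 2** (a) *For each fixed $\eta>0$ there is $\kappa>0$ such that, with probability tending to one, $D(g)\ge D(g_0)+\kappa$ for all $g\in V$ with $\|g-g_0\|_1\ge\eta$.*

(b) *Suppose $\rho/\theta\to\infty$ and $\sqrt K\rho\to0$. With probability tending to one, $B(\rho)$ contains every $g\in V$ with $D(g)\le D(g_0)$, and $D$ is $C\rho$-Lipschitz on $B(\rho)$.*

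*Proof* We apply Lemma 1 with $\phi=|\delta\varepsilon-t|$.

(a) On the sphere $\|g-g_0\|_1=\eta$ we have $\|g-m\|\le C\sqrt K$ by (6). So $D-ED=O_p(\sqrt K\theta)=o_p(1)$ uniformly on this sphere. By Jensen's inequality, (7) and (8), on the same sphere

$$ED(g)\ge G(E|\delta(g-m)|)\ge G(c_1^2\eta/2)>0 .$$

Also $|D(g_0)|\le2\|g_0-m\|_\infty\to0$. This proves the claim on the sphere with $\kappa=G(c_1^2\eta/2)/2$. Convexity along rays from $g_0$ extends it to the exterior.

(b) By (6), $\|g-m\|_\infty\to0$ uniformly on $B(2\rho)$. So (7), (8) and Lemma 1 give, uniformly on $B(2\rho)$,

$$ED(g)\asymp\|g-m\|^2,\qquad D(g)-ED(g)=O_p(\rho\theta)=o_p(\rho^2).$$

Hence, with probability tending to one, $D>D(g_0)$ on the boundary of $B(\rho)$ and $|D|\le C\rho^2$ on $B(2\rho)$. The first fact and convexity give the inclusion.

For the Lipschitz bound, take distinct $g,g^*\in B(\rho)$. Prolong the segment from $g$ to $g^*$ by a length $\rho$, to a point $g^{**}\in B(2\rho)$. By convexity,

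$$\frac{D(g^*)-D(g)}{\|g^*-g\|}\le\frac{D(g^{**})-D(g^*)}{\rho}\le2C\rho .\qquad\square$$

*Proof of Theorem 1* On the event of Lemma 2(b), the convex function $D$ has a nonempty bounded sublevel set. It therefore tends to infinity as $\|g\|\to\infty$, and it has a minimizer. Since $\rho/\theta$ may tend to infinity arbitrarily slowly, the lemma also gives

$$\sup\{\|g-g_0\|:g\in V,\ D(g)\le D(g_0)\}=O_p(\theta). \tag{9}$$

It remains to restore the centring. Let $(b_k)$ be an orthonormal basis of $V$. For all $v\in V$,

$$|\bar v|\le\|v\|\Big[c_2+\Big\{\sum_k\big(\bar b_k-Eb_k(X)\big)^2\Big\}^{1/2}\Big],$$

and the sum has expectation at most $c_2pK/n$. Taking $v=g_j-g_{0j}$ shows that $\bar g_j-\bar m_j=O_p(\theta)$, uniformly over the set in (9). Finally,

$$f_j-f_{0j}=(g_j-m_j)-(\bar g_j-\bar m_j)-\bar f_{0j},\qquad \bar f_{0j}=O_p(n^{-1/2}).$$

Thus $\|f_j-f_{0j}\|=O_p(\theta)$ for every $g$ with $D(g)\le D(g_0)$, and in particular for $\check g$. $\square$

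*Proof of Theorem 2* Let $\lambda=\min(\lambda_1,\lambda_2)$ and $\rho=\{\theta\min(\lambda,K^{-1/2})\}^{1/2}$. Then Lemma 2(b) applies and $\rho/\lambda\to0$. Let $\Pi$ be the orthogonal projection of $V$ onto $V_0$.

We first bound the penalty. Since $\int g_j=0$, and since $|g_j(x)-g_j(0)-g_j'(0)x|\le\|g_j''\|$ on $[0,1]$,

$$\|g_j-\bar g_j\|\ge\|g_j\|,\qquad \|g_j''\|\ge\inf_{\ell\text{ affine}}\|g_j-\ell\| . \tag{10}$$

Split $J=J_1+J_0$. The part $J_1$ consists of the $\lambda_1$ terms with $j\le s$ and the $\lambda_2$ terms with $j\le p_0$. The remaining part $J_0$ vanishes on $V_0$. By (4), each penalty function is at least $\lambda\min(\lambda,t)$ at $t$, so (10) gives

$$J_0(g)\ge\lambda\min(\lambda,\|g-\Pi g\|). \tag{11}$$

Let $J^*$ be the value of $J_1$ when all its terms are at their maximum. Then $J_1\le J^*$ and $J^*\to0$.

Fix $\eta>0$ such that $\|m_j\|_1\ge3\eta$ for $j\le s$ and $\inf_{\ell\text{ affine}}\|m_j-\ell\|_1\ge3\eta$ for $j\le p_0$. If $\|g-g_0\|_1<\eta$, then $\|g_j-m_j\|_1\le2\eta$ for every $j$. By (10), every norm penalized in $J_1$ is then at least $\eta$. As $\eta>a\max(\lambda_1,\lambda_2)$ for large $n$, it follows that $J_1(g)=J^*$.

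Now work on the events of Lemma 2; the rest of the argument is deterministic. The function $D+J$ is continuous and tends to infinity with $\|g\|$, so it has a minimizer. Let $\hat g$ be any minimizer. For every $g\in V_0$,

$$D(\hat g)+J_1(\hat g)+J_0(\hat g)\le D(g)+J^* .$$

Taking $g=g_0$ gives $D(\hat g)\le D(g_0)+J^*<D(g_0)+\kappa$. By Lemma 2(a), $\|\hat g-g_0\|_1<\eta$, and so $J_1(\hat g)=J^*$. Cancelling this term leaves

$$D(\hat g)+J_0(\hat g)\le D(g)\qquad\text{for all }g\in V_0 . \tag{12}$$

With $g=g_0$, (12) gives $D(\hat g)\le D(g_0)$. This proves (i), by the proof of Theorem 1, and it shows that $\hat g\in B(\rho)$.

Since $\Pi g_0=g_0$, we also have $\Pi\hat g\in B(\rho)$ and $t:=\|\hat g-\Pi\hat g\|\le\rho<\lambda$. Apply (11), then (12) with $g=\Pi\hat g$, then the Lipschitz bound:

$$\lambda t\le J_0(\hat g)\le D(\Pi\hat g)-D(\hat g)\le C\rho\,t .$$

Because $\rho/\lambda\to0$, this forces $t=0$. Thus $\hat g\in V_0$, which is (ii) and (iii). Part (iv) follows from $J_1(\hat g)=J^*$ and (12). $\square$

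For Theorem 3 we split the derivative $\operatorname{sgn}(t-\delta\varepsilon)$ of $|\delta\varepsilon-t|$ into two parts. Its conditional means given $\varepsilon$ and given $\varepsilon'$ are $1-2H(\varepsilon-t)$ and $2H(\varepsilon'+t)-1$, and its mean is $G'(t)$. Put

$$\psi(t)=2H(\varepsilon'+t)-2H(\varepsilon-t)-G'(t),\qquad \chi(t)=\operatorname{sgn}(t-\delta\varepsilon)-\psi(t).$$

Then $\psi$ is $C$-Lipschitz and $E\psi(t)=G'(t)$. Also $|\chi|\le4$, and $\chi(t)$ has conditional mean zero given either $\varepsilon$ or $\varepsilon'$. We have

$$D(g)=U_n\int_0^{\delta(g-m)}\psi(t)\,dt+R(g),\qquad R(g)=U_n\int_0^{\delta(g-m)}\chi(t)\,dt . \tag{13}$$

**Lemma 3** *Let $w=w_n\in V$ be nonrandom with $\|w\|_\infty\le C$, and put $A(g)=n\{R(g+w/n)-R(g)\}$. Then*

$$\sup\{|A(g)|:g\in V,\ \|g-g_0\|_\infty\le1\}=O_p(\theta^2\log n).$$

*Proof* For fixed $g$ we can write $n(n-1)A(g)=\sum_{i<j}\Gamma_{ij}$. Here $\Gamma_{ij}$ is a function of $(Z_i,Z_j)$, bounded by $16\|w\|_\infty$, with conditional mean zero given either argument. The sums $\sum_{i<j}\Gamma_{ij}$, indexed by $j$, are martingale differences. For fixed $j$, so are the terms $\Gamma_{ij}$, with respect to the fields $\sigma(Z_j,Z_1,\dots,Z_i)$, $i<j$. Two applications of the martingale inequality give

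$$\Big\|\sum_{i<j}\Gamma_{ij}\Big\|_{L^\nu}^2\le(\nu-1)^2\sum_{i<j}\|\Gamma_{ij}\|_{L^\nu}^2,\qquad\text{so}\qquad \|A(g)\|_{L^\nu}\le C\nu/n .$$

By volume comparison, the ball in the statement has an $n^{-2}$-net in the supremum norm with at most $(3n^2)^{pK}$ points. Take $\nu=pK\log(3n^2)$. The maximum of $|A|$ over the net then has $L^\nu$ norm at most $eC\nu/n=O(\theta^2\log n)$. Since $R$ is 8-Lipschitz in the supremum norm, passing from the net to the ball adds at most $16/n$. $\square$

*Proof of Theorem 3* Fix a coordinate $W^{(k)}$ of $W$. By (A2) and spline approximation, there is a nonrandom $w\in V_0$ with

$$\|w-Ew(X)-W^{(k)}\|_\infty\le C\theta,\qquad\|w\|_\infty\le C . \tag{14}$$

Let $\hat v=\hat g-m$. By Theorem 2 and its proof, $\|\hat v\|=O_p(\theta)$. With probability tending to one, $\hat g$ minimizes $D$ on $V_0$ and, by (6), $\|\hat g-g_0\|_\infty\le1$. We use (13), the Lipschitz property of $\psi$, and Lemma 3 for $w$ and $-w$. For both signs,

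$$0\le n\{D(\hat g\pm w/n)-D(\hat g)\}=\pm U_n\{\delta w\,\psi(\delta\hat v)\}+O_p(\theta^2\log n).$$

Hence $U_n\{\delta w\,\psi(\delta\hat v)\}=O_p(\theta^2\log n)$. Lemma 1, with $\phi=\delta w\,\psi(t)$ and $\rho=\theta\log n$, turns this into

$$U_n\{\delta w\,\psi(0)\}+E\{\delta w\,G'(\delta v)\}\big|_{v=\hat v}=O_p(\theta^2\log n). \tag{15}$$

We evaluate the two terms. The variables $\xi_i=H(\varepsilon_i)-1/2$ are uniform on $[-1/2,1/2]$ and independent of the covariates. The first term is $-4$ times the sample covariance of $w(X_i)$ and $\xi_i$. By (14) and Chebyshev's inequality, it equals

$$-\frac4n\sum_iW_i^{(k)}\xi_i+O_p(\theta n^{-1/2}).$$

For the second term, (7), (8), (14) and $EW=0$ give

$$E\{\delta w\,G'(\delta v)\}=4\tau E\{W^{(k)}v(X)\}+O(\theta\|v\|+\|v\|^2).$$

Let $v=g-m$, where $g\in V_0$ has slopes $\beta$. Then $v(X)$ is the sum of $(\beta-\beta_0)^TX^{(2)}$, a constant and an additive function of $X^{(1)}$. Since $W$ is orthogonal to the last two, $E\{Wv(X)\}=\Sigma(\beta-\beta_0)$.

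Substituting in (15) for every $k$, and using $n^{-1/2}\le\theta$, we obtain

$$\tau\Sigma(\hat\beta-\beta_0)=\frac1n\sum_iW_i\xi_i+O_p(\theta^2\log n),$$

which is (5). As $r>1/2$, we have $\sqrt n\,\theta^2\log n\to0$. The vectors $W_i\xi_i$ are independent and identically distributed with mean zero and covariance $\Sigma/12$, so the central limit theorem gives the normal limit. $\square$

*Proof of Theorem 4* The ratio $12\sigma^2\tau^2$ is read off from Theorem 3. The bound is the classical one of Hodges and Lehmann (1956), and we recall the argument. The ratio is invariant under changes of location and scale, so let $h$ have mean 0 and variance 1, as $h_0$ does. With $b=3/(20\sqrt5)$,

$$\int hh_0\ge b\int(5-x^2)h(x)\,dx=4b=\int h_0^2 .$$

Thus $\tau\ge2\int hh_0-\int h_0^2\ge4b$, and $12(4b)^2=0.864$. Equality holds at $h_0$, which satisfies (A4). $\square$

## References

Chen X, Fu O, Tu J, Zhang Y (2026) Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534

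Clarke FH (1983) Optimization and nonsmooth analysis. Wiley, New York

Clémençon S, Lugosi G, Vayatis N (2008) Ranking and empirical minimization of U-statistics. Ann Stat 36:844–874

de Boor C (2001) A practical guide to splines, revised edn. Springer, New York

Fan J, Li R (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. J Am Stat Assoc 96:1348–1360

Fan Y, Han F, Li W, Zhou XH (2020) On rank estimators in increasing dimensions. J Econom 214:379–412

Feng L, Wang X, Zhou L (2026) Rank-based sparse regression in principal components space under measurement error. arXiv:2604.04807

Feng L, Zou C, Wang Z, Wei X, Chen B (2015) Robust spline-based variable selection in varying coefficient model. Metrika 78:85–118

Hodges JL, Lehmann EL (1956) The efficiency of some nonparametric competitors of the t-test. Ann Math Stat 27:324–335

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

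Huang J (1999) Efficient estimation of the partly linear additive Cox model. Ann Stat 27:1536–1563

Huang JZ, Wu CO, Zhou L (2004) Polynomial spline estimation and inference for varying coefficient models with longitudinal data. Stat Sin 14:763–788

Jaeckel LA (1972) Estimating regression coefficients by minimizing the dispersion of the residuals. Ann Math Stat 43:1449–1458

Ledoux M, Talagrand M (1991) Probability in Banach spaces. Springer, Berlin

Lian H (2012a) Shrinkage estimation for identification of linear components in additive models. Stat Probab Lett 82:225–231

Lian H (2012b) Semiparametric estimation of additive quantile regression models by two-fold penalty. J Bus Econ Stat 30:337–350

Opsomer JD, Ruppert D (1999) A root-n consistent backfitting estimator for semiparametric additive modeling. J Comput Graph Stat 8:715–732

Rio E (2009) Moment inequalities for sums of dependent random variables under projective conditions. J Theor Probab 22:146–163

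Rockafellar RT (1970) Convex analysis. Princeton University Press, Princeton

Sherman RP (1993) The limiting distribution of the maximum rank correlation estimator. Econometrica 61:123–137

van de Geer SA (2008) High-dimensional generalized linear models and the lasso. Ann Stat 36:614–645

Wang L, Peng B, Bradic J, Li R, Wu Y (2020) A tuning-free robust and efficient approach to high-dimensional regression. J Am Stat Assoc 115:1700–1714

Yang J, Yang H, Lu F (2019) Rank-based shrinkage estimation for identification in semiparametric additive models. Stat Pap 60:1255–1281
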